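\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ghat}{\hat{\mathcal{G}}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Gs}{\mathsf{G}}
\newcommand{\Ks}{\mathsf{K}}
\newcommand{\Lip}{\mathrm{Lip}_{1}(X)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{About the right constraint on the discriminator\\ of a conditional Wasserstein GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-2cm}

\begin{abstract}
The discriminator of a conditional Wasserstein GAN is commonly constrained either in both the data and the condition, or in the data alone. We determine the exact worst-case rate of convergence for these two choices and for every modulus of continuity in between. For $n$ samples, data of dimension $d\ge3$, conditions of dimension $k$ and Lipschitz conditional laws, the minimax rate is $n^{-1/(d+k)}$. The joint constraint achieves exactly its square root, and under the partial constraint the worst-case error does not vanish. No modulus closes the gap: the best one gives $n^{-1/(d+2k)}$. Bounding mixed derivatives of the discriminator does close it. With this constraint, expectation and supremum can be exchanged on the sample up to an error of minimax order.
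\end{abstract}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from a distribution $\pi$ on $X\times Y$, where $X=[0,1]^d$ and $Y=[0,1]^k$. We write $\rho$ for the law of the condition $y$ and $\pi_y$ for the law of $x$ given $y$. A generator $G(z,y)$, $z\sim\eta$, defines a law $\Gcal_y$ on $X$ for each $y$. Its error is
\begin{align*}
\Ecal(\Gcal)=\EE_{y\sim\rho}\left[\Wcal(\Gcal_y,\pi_y)\right],
\end{align*}
where $\Wcal$ is the Wasserstein-1 distance for the Euclidean norm. A conditional Wasserstein GAN (cWGAN) \cite{arjovsky,adler} returns a minimizer $\Ghat$ of $\Lcal(\Gcal)=\sup_{D\in\Dcal}\Lcal(\Gcal;D)$, where
\begin{align}\label{eq:loss}
\Lcal(\Gcal;D)=\frac1n\sum_{i=1}^n\Big(D(x_i,y_i)-\EE_{z\sim\eta}\left[D(G(z,y_i),y_i)\right]\Big).
\end{align}

Two sets $\Dcal$ of discriminators are in use: those that are Lipschitz-1 in $(x,y)$, and those that are Lipschitz-1 in $x$ only. Martin \cite{martin} justified the second choice by an exchange of expectation and supremum, which shows that the population version of $\Lcal$ equals $\Ecal$. A related duality is proved in \cite{chemseddine}, where a large but finite weight on $y$ is also studied. These results concern infinite data. They do not say which constraint should be used for finite $n$.

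To compare all of these choices, call $\omega:[0,\infty)\to[0,\infty)$ a \emph{modulus} if it is concave, nondecreasing and vanishes exactly at $0$. A jump at $0$ is allowed. Let $\Dcal_\omega$ consist of all $D$ with\footnote{We only use that the right-hand side lies between the maximum and the sum of $|x-x'|$ and $\omega(|y-y'|)$, so either of these may be taken instead.}
\begin{align}\label{eq:Domega}
|D(x,y)-D(x',y')|\le\big(|x-x'|^2+\omega(|y-y'|)^2\big)^{1/2}.
\end{align}
The joint constraint is $\omega(t)=t$. The partial constraint is $\omega(t)=2\sqrt d$ for $t>0$, because subtracting $D(0,y)$ from $D$ does not change \eqref{eq:loss}. Define $\eps_n$ and the three scales $s,r,h>0$ by
\begin{align}\label{eq:scales}
\eps_n=n^{-1/(d+k)},\qquad r=\omega(s)=(ns^k)^{-1/d},\qquad h\,\omega(h)=r.
\end{align}
For Lipschitz conditional laws the minimax rate is $\eps_n$, both for arbitrary and for uniform $\rho$; see \cite[Theorem 2.5]{park}, and \cite{benezet} for an earlier upper bound.

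Our main result, Theorem \ref{thm:main}, states that the worst-case error of the cWGAN has the exact order $\min\{1,\max\{r,h\}\}$ whenever $\omega(\eps_n)\ge\eps_n$. For a Lipschitz constant $L\ge1$ in the condition, that is for $\omega(t)=Lt$, this order is
\begin{align}\label{eq:Lrate}
\min\Big\{1,\ \Big(\frac{L^k}{n}\Big)^{\frac1{d+k}}+\Big(\frac1{L^dn}\Big)^{\frac1{2(d+k)}}\Big\}.
\end{align}
At $L=1$ we get $\sqrt{\eps_n}$. The best choice is $L=n^{1/(d+2k)}$, with error $n^{-1/(d+2k)}$, and no other modulus does better. Theorem \ref{thm:mixed} shows that a constraint of a different type attains $\eps_n$.

The upper bound for $L=1$ is essentially the square-root inequality of Blanchet, Larsson, Park and Wiesel \cite{blanchet}; compare also \cite{altekruger}. Our main work lies in the matching lower bounds, which hold for every minimizer. Rates for the joint law were obtained in \cite{haas,liu}, and the rate $\eps_n$ is stated for the conditionals of a particular network estimator in \cite[Corollary 3.3]{liu}. By \eqref{eq:Lrate}, such a statement does not follow from the joint rate, even for uniformly Lipschitz generators. For joint kernel losses, an unavoidable dependence on $k$ is conjectured in \cite{martino}. Discriminators that are piecewise constant in $y$ appear in Martin's proof, and Tamano and Imaizumi \cite{tamano} obtain nearly minimax rates with them in a smoother model. Theorem \ref{thm:mixed} builds on this localization idea, but its constraint involves no partition of $Y$.

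Let $\Ks_\Lambda$ be the set of families $\Gcal$ with $\Wcal(\Gcal_y,\Gcal_{y'})\le\Lambda|y-y'|$ on $Y$. Let $\Ks^\circ_\Lambda\subseteq\Ks_\Lambda$ consist of those having a generator with $\EE_{z\sim\eta}|G(z,y)-G(z,y')|\le\Lambda|y-y'|$ for some latent distribution $\eta$.

\begin{assumption}\label{ass:1}
We have $d\ge3$ and $k\ge1$, and $\rho$ is any probability measure on $Y$.
\end{assumption}
\begin{assumption}\label{ass:2}
The family $(\pi_y)_{y\in Y}$ belongs to $\Ks_1$.
\end{assumption}
\begin{assumption}\label{ass:3}
For some fixed $\Lambda\ge1$, the estimator $\Ghat$ is a measurably chosen minimizer of $\Lcal$ over a nonempty set $\Gs\subseteq\Ks_\Lambda$ that is closed under uniform convergence.
\end{assumption}

These are quantitative counterparts of the assumptions in \cite{martin}. Minimizers exist because $\Gs$ is compact. For $\Dcal=\Dcal_\omega$ we define the worst-case error
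\begin{align*}
\Rcal(\omega)=\sup\big\{\EE\,\Ecal(\Ghat):\ \rho\text{ arbitrary},\ (\pi_y)\in\Ks_1\cap\Gs\big\}.
\end{align*}
The modulus may depend on $n$ but not on the data. As usual for worst-case bounds, our unfavourable distributions depend on $n$ and $\omega$. We do not treat $d\le2$, smoothness in $x$, or optimization errors.

Constants $c,C>0$, and those implied by $\asymp$, depend only on $d,k,\Lambda$. We write $\xi(f)=\int f\,d\xi$ and, if $\xi$ has mass zero, $\|\xi\|=\sup_{f\in\Lip}\xi(f)$. Thus $\Wcal(\mu,\nu)=\|\mu-\nu\|$. The first unit vector is $e$ and the first coordinate of $x$ is $x^{(1)}$. We begin with a standard bound, which goes back to Dudley \cite{dudley}.

\begin{lemma}\label{lem:noise}
Let $x_1,\dots,x_m\in X$ be independent with laws $\mu_i$, let $|g_i|\le1$, and put $\xi=\sum_ig_i(\delta_{x_i}-\mu_i)$. Then $\EE\|\xi\|\le C_0m^{1-1/d}$ with $C_0=C_0(d)$. If all $\mu_i$ are supported in one $a$-separated set, $a\le1$, then $\EE\|\xi\|\le C_0a^{1-d/2}m^{1/2}$.
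\end{lemma}
\begin{proof}
Approximate $f\in\Lip$ by its values at the centres of the dyadic cubes $Q$ of side $2^{-j}$. Consecutive approximations differ by at most $C2^{-j}$, and $\sum_Q\EE|\xi(Q)|\le(2^{jd}m)^{1/2}$. Hence
\begin{align*}
\EE\|\xi\|\le C\sum_{j\le j_0}2^{j(d/2-1)}m^{1/2}+Cm2^{-j_0}.
\end{align*}
Take $2^{j_0}\asymp m^{1/d}$. For the second claim take $2^{-j_0}\asymp a$ so small that each cube contains at most one support point. The remainder can then be bounded like one more term of the sum.
\end{proof}

Put $\Ecal_n(\Gcal)=\frac1n\sum_i\Wcal(\Gcal_{y_i},\pi_{y_i})$. The map $y\mapsto\Wcal(\Gcal_y,\pi_y)$ is Lipschitz-$2\Lambda$. Embedding $Y$ in $[0,1]^{d+k}$ and using Lemma \ref{lem:noise} in that dimension gives
\begin{align}\label{eq:design}
\EE\sup_{\Gcal\in\Ks_\Lambda}|\Ecal_n(\Gcal)-\Ecal(\Gcal)|\le C\eps_n.
\end{align}
The next lemma is a smooth version of the discriminator constructed in \cite{martin}.

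\begin{lemma}\label{lem:glue}
Let $p=\lfloor k/d\rfloor+1$, $0<t\le1$ and $\Gcal\in\Ks_\Lambda$. There is a $D$ with $D(0,y)=0$, smooth in $y$, such that
\begin{align}\label{eq:mixed}
\partial_y^\beta D(\cdot,y)\text{ is Lipschitz-}t^{-|\beta|}\quad\text{for all }y\in Y\text{ and }0\le|\beta|\le p,
\end{align}
and $(\pi_y-\Gcal_y)(D(\cdot,y))\ge\Wcal(\Gcal_y,\pi_y)-Ct$ for all $y$. In particular,
\begin{align}\label{eq:glue}
\Lcal(\Gcal;D)-\Lcal(\pi;D)\ge\Ecal_n(\Gcal)-Ct.
\end{align}
\end{lemma}
\begin{proof}
Dilate a smooth lattice partition of unity by a large multiple of $t$. This gives functions $\phi_j\ge0$ with sum $1$, supports of diameter at most $Ct$, and $\sum_j|\partial^\beta\phi_j|\le t^{-|\beta|}$ for $|\beta|\le p$. For each support meeting $Y$, pick a point $u\in Y$ in it and $f_j\in\Lip$ with $f_j(0)=0$ and $(\pi_u-\Gcal_u)(f_j)=\Wcal(\Gcal_u,\pi_u)$. Both families are Lipschitz, so $f_j$ is optimal up to $Ct$ on the whole support. Take $D(x,y)=\sum_j\phi_j(y)f_j(x)$.
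\end{proof}

These two lemmas suffice for the upper bounds. For the lower bounds we need to know that the Wasserstein distance to a sample favours a wrong distribution. This was shown for Bernoulli laws in \cite{bellemare} and observed for images in \cite{stanczuk}. The following lemma shows that the advantage can have the full order $M^{-1/d}$ for $M$ draws. Its proof uses random signs in the manner of Assouad's lemma.

\begin{lemma}\label{lem:bias}
There is $\gamma=\gamma(d)>0$ with the following property. Let $M\ge9$ be a multiple of $3$ and $\alpha=M^{-1/d}$. There are probability measures $\mu,\mu^*$ on $X$ and $\lambda\in[\gamma/(2C_0),1]$ such that $\Wcal(\mu^*,\mu)\le\gamma\alpha$ and
\begin{align}\label{eq:bias}
F(\nu)\ge F(\mu^*)+\lambda\big(\gamma\alpha-\Wcal(\nu,\mu)\big)
\end{align}
for every probability measure $\nu$. Here $F(\nu)=\EE\,\Wcal(\mu^M,\nu)$, and $\mu^M$ is the empirical measure of $M$ independent draws from $\mu$.
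\end{lemma}
\begin{proof}
It suffices to find $\mu,\sigma$ with
\begin{align}\label{eq:improper}
F(\sigma)\le F(\mu)-2\gamma\alpha.
\end{align}
Indeed, then $\Wcal(\mu,\sigma)\le F(\mu)+F(\sigma)\le2C_0\alpha$. The function $V(t)=\min\{F(\nu):\Wcal(\nu,\mu)\le t\}$ is convex and nonincreasing, and
\begin{align*}
V(\gamma\alpha)\ge V(0)-\gamma\alpha\ge V(2C_0\alpha)+\gamma\alpha.
\end{align*}
Let $\mu^*$ attain $V(\gamma\alpha)$ and let $-\lambda$ be the slope of a supporting line there. This gives \eqref{eq:bias} and the bounds on $\lambda$.

To prove \eqref{eq:improper} we measure lengths in units of $\alpha$, so that $X$ has volume $M$. We will choose a large $R$ and then small $\zeta,\tau\le1/2$, depending only on $d$. Put $t=\zeta^3/200$ and $g=t\zeta^2/8$.

\emph{The measures.} Take $M/3$ centres $w_j$ in the concentric cube of half the side length, and form the triples $T_j=\{w_j^-,w_j,w_j^+\}$ with $w_j^\pm=w_j\pm te$. Call $j$ \emph{regular} if
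\begin{itemize}
\item all other centres are at distance at least $\zeta$ from $w_j$, and
\item the vectors $\pm e$ and the unit vectors from $w_j$ to the other centres within distance $2R$ are pairwise at least $2\zeta$ apart.
\end{itemize}
For independent uniform centres, $j$ is irregular with probability at most $CR^{2d}\zeta^{d-1}$. Fix a configuration of disjoint triples with at most this fraction of irregular indices.

Let $\sigma$ be uniform on the $M$ points. For independent uniform signs $\theta_j$, let $\mu_\theta$ give mass $(1+\tau\theta_j)/M$ to $w_j$ and mass $(1-\tau\theta_j/2)/M$ to each of $w_j^\pm$. Let $\hat\mu$ be the empirical measure of $M$ draws from $\mu_\theta$. By Lemma \ref{lem:noise}, $\EE\,\Wcal(\hat\mu,\sigma)\le C_0+1$.

As functions of the sample alone, choose an optimal matching of the $M$ points to the $M$ draws that leaves common mass in place, and $f\in\Lip$ with $(\sigma-\hat\mu)(f)=\Wcal(\hat\mu,\sigma)$. If a point $v$ is matched to a draw at $v'$, then $f(v)-f(v')=|v-v'|$.

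Call $j$ \emph{good} if it is regular, the points $w_j^-,w_j,w_j^+$ are drawn exactly $3,1,3$ times, and these seven draws are matched over distances at most $R$. The counts $3,1,3$ have probability at least an absolute constant $p_0>0$. The expected number of matched pairs longer than $R$ is at most $(C_0+1)M/R$. Take $R=12(C_0+1)/p_0$, and then $\zeta$ so small that the irregular fraction is at most $p_0/4$. The expected number of good indices is then at least $p_0M/6$.

\emph{The potential can be changed at good centres.} Put $\bar f_j=(f(w_j^+)+f(w_j^-))/2$. Fix a good $j$ and drop the index. We claim that for each point $v$ of another triple
\begin{align}
|f(w^\pm)-\bar f|&\le t-4g,\label{eq:p1}\\
f(v)-|v-w|&\le\bar f+g,\label{eq:p2}\\
f(v)+|v-w|&\ge\bar f+4t.\label{eq:p3}
\end{align}
Note that $|v-w|\ge\zeta/2$. Two draws at $w^+$ and two at $w^-$ are matched to four distinct points outside the triple, which we call its partners. They belong to at least two triples. Replacing centres by other points of their triples changes the unit vectors in the definition of regularity by at most $4t/\zeta\le\zeta/2$.

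Let $v'$ be a partner matched to $w^+$, and let $u$ be the unit vector from $w^-$ to $v'$. Then $|u-e|\ge\zeta$ and
\begin{align*}
f(w^+)-f(w^-)\le|v'-w^-|-|v'-w^+|\le2t\,u\cdot e\le2t(1-\zeta^2/2).
\end{align*}
Together with the symmetric bound this is \eqref{eq:p1}. Next,
\begin{align*}
f(v)-\bar f\le\tfrac12\big(|v-w^+|+|v-w^-|\big)\le\big(|v-w|^2+t^2\big)^{1/2}\le|v-w|+t^2/\zeta,
\end{align*}
which gives \eqref{eq:p2}. Finally, there is a partner $v'$ for which the directions of $u_1=v'-w$ and $u_2=w-v$ are at least $\zeta/2$ apart. We have $f(v')\ge\bar f+|u_1|-2t$ and $f(v)\ge f(v')-|u_1+u_2|$. So \eqref{eq:p3} follows from
\begin{align*}
|u_1|+|u_2|-|u_1+u_2|\ge\frac{\min\{|u_1|,|u_2|\}}4\Big|\frac{u_1}{|u_1|}-\frac{u_2}{|u_2|}\Big|^2\ge\frac{\zeta^3}{32}\ge6t.
\end{align*}

Define $f_\theta(w_j)=\bar f_j+(2+\theta_j)g$ for good $j$, and $f_\theta=f$ at the other points. Then $f_\theta$ is Lipschitz-1 on the $M$ points. Inside a good triple this follows from \eqref{eq:p1}. For a good centre $w$ and any $v$ in another triple, \eqref{eq:p3} and $f_\theta\ge f-t$ give $f_\theta(w)-f_\theta(v)\le|v-w|$. The reverse difference is bounded by symmetry if $v$ is a good centre, and by \eqref{eq:p2} otherwise.

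\emph{Conclusion.} The measures $\sigma$ and $\hat\mu$ agree at good centres. Therefore
\begin{align*}
\Wcal(\hat\mu,\mu_\theta)\ge(\mu_\theta-\hat\mu)(f_\theta)
=\Wcal(\hat\mu,\sigma)+\frac\tau M\Big(g\cdot\#\{j\text{ good}\}+\sum_j\theta_jZ_j\Big),
\end{align*}
where $Z_j=2g$ for good $j$ and $Z_j=f(w_j)-\bar f_j$ otherwise. Each $Z_j$ depends only on the sample, and $|Z_j|\le t$. Flipping $\theta_j$ changes the law of one draw by at most $12\tau^2/M$ in $\chi^2$-divergence. By Pinsker's inequality it changes the law of the sample by at most $3\tau$ in total variation. Thus $|\EE\,\theta_jZ_j|\le3\tau t$ and
\begin{align*}
\EE\,\Wcal(\hat\mu,\mu_\theta)-\EE\,\Wcal(\hat\mu,\sigma)\ge\tau\,(gp_0/6-\tau t).
\end{align*}
For $\tau=gp_0/(12t)$ the right-hand side is a positive constant $2\gamma$. Hence \eqref{eq:improper} holds for some $\mu=\mu_\theta$.
\end{proof}

We now construct the unfavourable distributions. The generator can move its mass at speed at most $\Lambda$ as $y$ varies. It can use this speed either to follow a true oscillation of $\pi_y$, of amplitude and wavelength $l$, or to make small deformations that the sample rewards. Ignoring the oscillation adds only about $l\,\omega(l)$ to the loss, whereas the deformations gain about $r$. So the oscillation is lost when $l$ is a small multiple of $h$.

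\emph{Cells in $X$.} Let $a>0$ be small and $A=2\sqrt d\,a\le1/8$. Choose $J\asymp a^{-d}$ cubes $Q_j\subset X\cap\{x^{(1)}\le1/4\}$ of side $a$, called cells, at mutual distance at least $4A$. Put
\begin{align*}
o_0=e/2,\qquad o_1=e,\qquad\Delta=\delta_{o_1}-\delta_{o_0},\qquad\psi(x)=(x^{(1)}-1/2)_+.
\end{align*}
For a probability measure $\nu$ on $X$, let $\nu^\#$ consist of $\frac12\delta_{o_0}$ and, in each cell, a rescaled copy of $\nu$ with mass $1/(2J)$. Let $P$ move the mass of each cell to its centre. Let $\mathrm{pr}_j$ be the nearest-point projection onto $Q_j$, and put $\chi_j(x)=\chi(\mathrm{dist}(x,Q_j)/A)$ with $\chi(t)=(1-t^2/4)_+$. We measure small deformations by the seminorm
\begin{align*}
\|\xi\|_*=\sup\Big\{\sum_j\xi\big(\chi_j\cdot(f_j\circ\mathrm{pr}_j)\big):\ f_j\in\mathrm{Lip}_1(Q_j),\ |f_j|\le A\Big\}.
\end{align*}
Note that $\|\Delta\|_*=0$.

\emph{Chains in $Y$.} Let $b>0$ and $l=2Hb\le1/8$ with an integer $H\ge1$. A chain consists of the \emph{nodes} $v+ibe$, $0\le i\le2H$, where $v\in2l\ZZ\times(2b\ZZ)^{k-1}$. We keep all chains whose $b$-neighbourhood lies in $Y$. Nodes with even $i$ are \emph{anchors} and the others are \emph{probes}. There are $I\asymp b^{-k}$ probes and between $I$ and $2I$ anchors.

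The marginal $\rho$ will be supported on finitely many \emph{sites}, each within distance $\kappa b$ of a node, where $\kappa\le1/(320\Lambda)$. All probes receive the same mass, with total $w\le1/2$, and all anchors receive the same mass. For a measure $\mu$ to be specified, the conditional laws are
\begin{align}\label{eq:truth}
\pi_y=\mu^\#+q(y)\Delta,\qquad q(y)=\mathrm{dist}(y^{(1)},2l\ZZ)\quad\text{or}\quad q\equiv0.
\end{align}
They belong to $\Ks_1^\circ$, since a generator only has to send a fraction $q(y)$ of its outputs to $o_1$ instead of $o_0$. For a site $u$ let $\rho_u$ be its mass, $\hat\pi_u=\frac1n\sum_{i:y_i=u}\delta_{x_i}$ and $\hat\rho_u=\hat\pi_u(X)$. Define
\begin{align*}
\Lcal_*(\Gcal)=\sum_{u}\|\hat\pi_u-\hat\rho_u\Gcal_u\|_*,\qquad S(\Gcal)=\Lambda b-\Gamma_{\rm p}+2\Gamma_{\rm a},
\end{align*}
where $\Gamma_{\rm p}$ and $\Gamma_{\rm a}$ are the averages of $\Gamma_v=\|\Gcal_v-\mu^\#\|_*$ over the probes and over the anchors. The quantity $S$ bounds the movement per step that remains available for following $q$.

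\begin{lemma}\label{lem:tools}
In this setting the following hold for $\Dcal=\Dcal_\omega$ and $\Gcal\in\Ks_\Lambda$.
\begin{enumerate}
\item[(a)] If $\xi$ has mass zero, then $\|\xi\|_*+|\xi(\psi)|\le\|\xi\|$. If $\xi$ is also supported on the cells and $\{o_0,o_1\}$, then $\|\xi\|\le\|\xi\|_*+\|P\xi\|$.
\item[(b)] If the sites are $t$-separated, then $\Lcal(\Gcal)\ge\min\{1,\omega(t)/(2A)\}\,\Lcal_*(\Gcal)$. Only discriminators with $|D|\le A$ are needed for this bound.
\item[(c)] If numbers $g_u$ sum to zero over the sites of each chain, then every $D\in\Dcal_\omega$ satisfies $\sum_ug_u\Delta(D(\cdot,u))\le4\,\omega(l)\sum_u|g_u|$.
\item[(d)] Take finitely many disjoint open balls with centres $v$ and radii $t_v$, and probability measures with $\Wcal(\nu_v,\pi^\circ)\le\Lambda t_v$. Then $\Ks^\circ_\Lambda$ contains the family
\begin{align*}
\Gcal^\circ_y=\pi^\circ+\sum_v(1-|y-v|/t_v)_+(\nu_v-\pi^\circ).
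\end{align*}
\item[(e)] If a random $\Gcal\in\Ks_\Lambda$ satisfies $\EE S(\Gcal)\le b/16$, then $\EE\,\Ecal(\Gcal)\ge wb/2$. If $q\not\equiv0$, then also $\EE\,\Ecal(\Gcal)\ge l/64$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The gradients of $\chi_j$ and $f_j\circ\mathrm{pr}_j$ are orthogonal almost everywhere, and $\chi^2+\chi'^2\le1$. So $\chi_j\cdot(f_j\circ\mathrm{pr}_j)$ is Lipschitz-1. These functions and $\psi$ are nonzero on disjoint sets, so their sum, with either sign of $\psi$, is Lipschitz-1. For the second claim, given $f\in\Lip$, let $f_j$ be $f$ minus its value at the centre of $Q_j$.

(b) At each site take a test function for $\|\cdot\|_*$ and multiply it by $\min\{1,\omega(t)/(2A)\}$. The result satisfies \eqref{eq:Domega} for $y,y'$ among the sites. The right-hand side of \eqref{eq:Domega} is a metric, so we can extend it to $X\times Y$ by McShane's theorem and truncate at $\pm A$.

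(c) Replace $u$ in $D(\cdot,u)$ by the first node of its chain, which is at distance at most $2l$.

(d) Couple a draw from each $\nu_v$ optimally with one common draw from $\pi^\circ$. Output the draw from $\nu_v$ if an independent uniform variable is below $(1-|y-v|/t_v)_+$, and the common draw otherwise. The required bound holds within each closed ball, and in general by splitting the segment from $y$ to $y'$.

(e) Moving from a site to its node changes $\Wcal(\Gcal_y,\pi_y)$ by at most $2\Lambda\kappa b\le b/16\le l/32$. Since $\Wcal(\Gcal_v,\pi_v)\ge\Gamma_v$ and $\Gamma_{\rm p}\ge b-S$, we get $\Ecal\ge w(15b/16-S)$. This proves the first claim.

For a probe $v$ and an adjacent anchor $v'$, part (a) gives
\begin{align*}
|\Gcal_v(\psi)-\Gcal_{v'}(\psi)|\le\Lambda b-\|\Gcal_v-\Gcal_{v'}\|_*\le\Lambda b-\Gamma_v+\Gamma_{v'}.
\end{align*}
So the total variation of $\Gcal_v(\psi)$ along a chain, averaged over the chains, is at most $2HS=lS/b$. At the anchors of a chain, the values $\pi_v(\psi)=q(v)/2$ are equally spaced from $0$ to $l/2$. Their mean distance from any constant is at least $l/8$. Hence $\Ecal\ge\frac12(l/8-lS/b-l/32)$.
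\end{proof}

It remains to show that minimizers have small $S$. Near the joint constraint, the reason is that the generator can fit the sampling noise.

\begin{lemma}\label{lem:small}
Let $\Gs\supseteq\Ks_\Lambda^\circ$ and $n\ge C$. If $C\eps_n\le l_0\le1/8$ and $l_0\,\omega(l_0)\le c\min\{\eps_n,\omega(\eps_n)\}$, then $\Rcal(\omega)\ge l_0/128$.
\end{lemma}
\begin{proof}
Let $\mu$ be uniform on $X$ and $\kappa=1/(320\Lambda)$. For a large constant $M$ and a small constant $c_0$, put $m=\lfloor c_0n^{d/(d+k)}\rfloor$ and $a=(M/m)^{1/d}$. Let $\nu$ be the empirical measure of $m$ draws from $\mu^\#$, and set
\begin{align*}
B=\EE\|\nu-\mu^\#\|_*,\qquad b=(1+2\kappa)B/\Lambda.
\end{align*}
We have $B\asymp m^{-1/d}$ with constants independent of $M$ and $c_0$. The upper bound is Lemma \ref{lem:noise}. For the lower bound, use as $f_j$ the distance to the draws truncated at $cm^{-1/d}$, and note that $\mu^\#$ has bounded density on the cells. Moreover, $\EE\|P(\nu-\mu^\#)\|\le C_0M^{1/d-1/2}m^{-1/d}$. By Lemma \ref{lem:tools}(a) we can fix $M$ so that $\EE\|\nu-\mu^\#\|\le(1+\kappa/2)B$.

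Round $l_0$ down to a multiple $l\ge l_0/2$ of $2b$ and use the oscillating $q$ in \eqref{eq:truth}. The sites are the nodes. Each probe has mass $m/n$ and the anchors share the rest. Then $w=Im/n\asymp c_0^{(d+k)/d}$. Fix $c_0$ so small that $w\le1/2$ and $C_0(n\rho_u/2)^{-1/d}\le\kappa B/2$ at each anchor. From now on $a\asymp b\asymp\eps_n$ and $w\asymp1$.

Let $\hat q_u$ be the fraction of the draws at $u$ that equal $o_1$, and let $\bar q_u$ be the same fraction for the whole chain of $u$. Put
\begin{align*}
\nu_u=\hat\pi_u/\hat\rho_u+(\bar q_u-\hat q_u)\Delta,\qquad\pi^\circ=\mu^\#+\tfrac l2\Delta.
\end{align*}
Given the $y_i$, the measure $\nu_u-\bar q_u\Delta$ is an empirical measure of $n\hat\rho_u$ draws from $\mu^\#$. Apply the inequalities of Bernstein and McDiarmid and a union bound. With probability at least $1-1/n$, the following deviations are $O(m^{-1/2}\log n)=o(B)$ at all sites: that of $\hat\rho_u/\rho_u$ from $1$, that of $\bar q_u$ from $l/2$, and those of this empirical measure's mass at $o_0$ and of its two distances to $\mu^\#$ from their conditional means. At a probe, changing the number of draws to $m$ changes these means by $o(B)$. On this event $\hat\rho_u\ge\rho_u/2$, each $\nu_u$ is a probability measure, and
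\begin{equation}\label{eq:event}
\begin{aligned}
(1-\kappa)B\le\|\nu_u-\pi^\circ\|_*\le\|\nu_u-\pi^\circ\|&\le(1+\kappa)B&&\text{at probes},\\
\|\nu_u-\pi^\circ\|&\le\kappa B&&\text{at anchors}.
\end{aligned}
\end{equation}

We work on this event. Apply Lemma \ref{lem:tools}(d) with radii $(1+\kappa)B/\Lambda$ at probes and $\kappa B/\Lambda$ at anchors. These add up to $b$, so we obtain $\Gcal^\circ\in\Gs$ with $\Gcal^\circ_u=\nu_u$. Lemma \ref{lem:tools}(c) with $g_u=\hat\rho_u(\hat q_u-\bar q_u)$ gives $\Lcal(\Gcal^\circ)\le8\,l\,\omega(l)$. Since $\Lcal(\Ghat)\le\Lcal(\Gcal^\circ)$, Lemma \ref{lem:tools}(b) with $t=b$ yields
\begin{align*}
\Lcal_*(\Ghat)\le\frac{Cb\;l\,\omega(l)}{\min\{\eps_n,\omega(\eps_n)\}}.
\end{align*}
On the other hand $\Lcal_*(\Gcal)=\sum_u\hat\rho_u\|\nu_u-\Gcal_u\|_*$. So \eqref{eq:event} and the triangle inequality give
\begin{align}\label{eq:S1}
S(\Gcal)\le5\kappa B+C\Lcal_*(\Gcal)\le b/64+C\Lcal_*(\Gcal)\qquad\text{for all }\Gcal\in\Ks_\Lambda.
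\end{align}
Outside the event, $S\le C$. For small $c$ and large $n$ we conclude that $\EE S(\Ghat)\le b/32$, and Lemma \ref{lem:tools}(e) applies.
\end{proof}

For larger moduli, fitting the noise gains too little. The gain of order $r$ then comes from the bias in Lemma \ref{lem:bias}. We spread the mass of each probe over many sites, so that the bias acts there, and keep the mass of each anchor on far fewer sites.

\begin{lemma}\label{lem:large}
Let $\Gs\supseteq\Ks_\Lambda^\circ$. There is a constant $K$ such that $\min\{1,r\}\ge K\eps_n$ implies $\Rcal(\omega)\ge c\min\{1,\max\{r,h\}\}$.
\end{lemma}
\begin{proof}
We choose $\kappa$ small, $M$ large, $c_1$ small and $K$ large, in this order. Until they are fixed, $C$ does not depend on them. Take $\mu,\mu^*,\lambda,\alpha,F$ from Lemma \ref{lem:bias} and put
\begin{align*}
a=c_1\min\{1,r\},\qquad b=\frac{\gamma a\alpha}{2\Lambda},\qquad N=\Big\lfloor\frac n{8JMI}\Big\rfloor.
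\end{align*}
Since $nr^ds^k=1$, we have $N\le Cna^db^k\le Cc_1^d(b/s)^k\le(\kappa b/s)^k$ for small $c_1$. Thus a ball of radius $\kappa b$ contains $N$ points that are $s$-separated. For fixed $M$ and $c_1$, the number $N+1$ is at least a constant times $na^{d+k}\ge(c_1K)^{d+k}$. So $N$ is as large as we wish, and in particular $s\le\kappa b$.

Give each probe $N$ such sites, each of mass $2JM/n$. Then $1/8\le w\le1/4$. Give each anchor $\lceil\kappa N\rceil$ such sites, and divide the remaining mass equally among these. Use the same pattern of sites on every chain. All sites are $s$-separated and $\omega(s)=r\ge2A$. Hence $\Lcal\ge\Lcal_*$ by Lemma \ref{lem:tools}(b).

Call an error \emph{negligible} if it is bounded, uniformly in $\Gcal\in\Ks_\Lambda$, by a random variable whose mean is an arbitrarily small multiple of $b$ for a suitable choice of the parameters. There are at most $n/(JM)$ sites, and at most $\kappa n/(JM)$ of them belong to anchors. Lemma \ref{lem:noise}, applied given the $y_i$, and Jensen's inequality therefore give
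\begin{align*}
\EE\sum_u\Big(|\hat\rho_u-\rho_u|+\|P(\hat\pi_u-\hat\rho_u\pi_u)\|\Big)&\le CaM^{-1/2}\le CM^{1/d-1/2}\,b,\\
\EE\sum_{u\text{ of an anchor}}\|\hat\pi_u-\hat\rho_u\pi_u\|&\le C\kappa^{1/d}\,b.
\end{align*}
Both sums are negligible. So is the error, at most $\Lambda\kappa b$, of evaluating $\Gcal$ at nodes instead of sites. Up to a negligible error, the anchors thus contribute $(1-w)\Gamma_{\rm a}$ to $\Lcal_*(\Gcal)$.

For the probes, let $[\xi]_j$ be the image of $2J\chi_j\xi$ under $\mathrm{pr}_j$ followed by the rescaling $Q_j\to X$. Then $[\nu^\#]_j=\nu$ and
\begin{align*}
\|\xi\|_*=\frac a{2J}\sum_j\big|[\xi]_j\big|_{\rm BL},\qquad|\xi|_{\rm BL}=\sup\{\xi(f):f\in\Lip,\ |f|\le2\sqrt d\}.
\end{align*}
At a site of a probe, the number of draws in a given cell is binomial with mean $M$. Delete draws or add independent ones to make it exactly $M$. The total expected change of $\Lcal_*$ is at most $AM^{-1/2}$. Up to negligible errors, the probes then contribute
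\begin{align}\label{eq:probes}
\frac wI\sum_{v\text{ probe}}\ \frac a{2J}\sum_j\ \frac1N\sum_{u\text{ of }v}\big|\mu^M_{uj}-[\Gcal_v]_j\big|_{\rm BL},
\end{align}
where the $\mu^M_{uj}$ are independent copies of $\mu^M$.

Turn the nonnegative measure $\xi=[\Gcal_v]_j$ into a probability measure $\tilde\xi$ by adding or removing mass $|\xi(X)-1|$. For a probability measure $\nu$ and $f\in\Lip$ with $f(0)=0$, we have $(\tilde\xi-\nu)(f)\le(\xi-\nu)(f\pm\sqrt d)$ for one of the signs. Hence $\Wcal(\nu,\tilde\xi)\le|\nu-\xi|_{\rm BL}$. Moreover,
\begin{align*}
\EE\sup_\nu\Big|\frac1N\sum_{u\text{ of }v}\Wcal(\mu^M_{uj},\nu)-F(\nu)\Big|\longrightarrow0\qquad(N\to\infty),
\end{align*}
by the law of large numbers on a finite net of the compact set of probability measures. Up to this error, \eqref{eq:bias} bounds the innermost average in \eqref{eq:probes} from below by $F(\mu^*)+\lambda(\gamma\alpha-|\xi-\mu|_{\rm BL})$. Summing and using $1-w\ge2\lambda w$, we find, up to a negligible error,
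\begin{align}\label{eq:Llow}
\Lcal_*(\Gcal)\ge\frac{wa}2F(\mu^*)+\lambda w(\Lambda b-\Gamma_{\rm p})+(1-w)\Gamma_{\rm a}\ge\frac{wa}2F(\mu^*)+\lambda w\,S(\Gcal).
\end{align}

To build a competitor let $\bar q=\rho(q)$, which is also the mean of $q$ on every chain. We have $\Wcal((\mu^*)^\#,\mu^\#)\le a\gamma\alpha/2=\Lambda b$. Apply Lemma \ref{lem:tools}(d) with $\pi^\circ=\mu^\#+\bar q\Delta$, balls of radius $b$ around the probes, and $\nu_v=(\mu^*)^\#+\bar q\Delta$. The resulting $\Gcal^\circ\in\Gs$ has $\Gamma_{\rm a}=0$ and $[\Gcal^\circ_v]_j=\mu^*$ at the probes. By \eqref{eq:probes}, $\Lcal_*(\Gcal^\circ)=\frac{wa}2F(\mu^*)$ up to a negligible error. Write
\begin{align*}
\hat\pi_u-\hat\rho_u\Gcal^\circ_u=\xi_u+\hat\rho_u(q(u)-\bar q)\Delta.
\end{align*}
Then $\sum_u\|\xi_u\|_*=\Lcal_*(\Gcal^\circ)$ and $P\xi_u=P(\hat\pi_u-\hat\rho_u\pi_u)$. Use Lemma \ref{lem:tools}(a) for $\xi_u$. In the second term replace $\hat\rho_u$ by $\rho_u$ and use Lemma \ref{lem:tools}(c). Up to a negligible error this gives $\Lcal(\Gcal^\circ)\le\frac{wa}2F(\mu^*)+4\,l\,\omega(l)$. With \eqref{eq:Llow} we obtain
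\begin{align}\label{eq:S2}
\lambda w\,S(\Gcal)\le\Lcal_*(\Gcal)-\Lcal(\Gcal^\circ)+4\,l\,\omega(l)+\text{a negligible error},
\end{align}
where the term $4\,l\,\omega(l)$ is absent if $q\equiv0$. Since $\lambda w\ge\gamma/(16C_0)$, we can now fix the parameters so that the negligible error has mean at most $\lambda wb/64$. From here on $b\asymp\min\{1,r\}$.

We have $\Lcal_*(\Ghat)\le\Lcal(\Ghat)\le\Lcal(\Gcal^\circ)$. For $q\equiv0$ and $H=1$, \eqref{eq:S2} and Lemma \ref{lem:tools}(e) give $\Rcal(\omega)\ge c\min\{1,r\}$. This settles the case $r\ge1$. For $r<1$ put $l_0=c_2\min\{1,h\}$, so that $l_0\,\omega(l_0)\le c_2r$. Fix $c_2\le1/8$ so small that $4c_2r\le\lambda wb/64$. If $l_0<2b$, the bound just proved suffices. Otherwise round $l_0$ down to a multiple $l$ of $2b$ and take the oscillating $q$. Then $\EE S(\Ghat)\le b/32$, and so $\Rcal(\omega)\ge l_0/128$.
\end{proof}

We can now determine the rate.

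\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:1}--\ref{ass:3} there are $c,C>0$, depending only on $d,k,\Lambda$, such that the following hold for all $n\ge C$ and all moduli $\omega$, with $r,h$ from \eqref{eq:scales}.
\begin{enumerate}
\item[(a)] If $\omega(\eps_n)\ge\eps_n$, then $\Rcal(\omega)\le C\min\{1,\max\{r,h\}\}$.
\item[(b)] Let $\Gs\supseteq\Ks^\circ_\Lambda$. If $\omega(\eps_n)\ge\eps_n$, then $\Rcal(\omega)\ge c\min\{1,\max\{r,h\}\}$. Otherwise $\Rcal(\omega)\ge c\sqrt{\eps_n}$. Consequently
\begin{align*}
\inf_\omega\Rcal(\omega)\asymp n^{-1/(d+2k)}.
\end{align*}
\item[(c)] Let $\Gs\supseteq\Ks^\circ_\Lambda$ and $\omega(t)=Lt$ with $L\ge1$. Then $\Rcal(\omega)$ has the order \eqref{eq:Lrate}. This remains true if $\rho$ is required to have a density between $c$ and $C$ on $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
The condition $\omega(\eps_n)\ge\eps_n$ is equivalent to $s\le\eps_n\le r$. We also note that
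\begin{align}\label{eq:sh}
h<1\quad\Longrightarrow\quad s\le h^2.
\end{align}
Indeed, $\omega(h)=r/h>\omega(s)$ forces $h>s$, and concavity gives $r/h^2=\omega(h)/h\le\omega(s)/s=r/s$.

(a) We may assume $r,h<1$. Divide $Y$ into at most $Cs^{-k}$ boxes of diameter at most $s$. Replacing the second argument of $D$ by the centre of its box changes $\Lcal(\pi;D)$ by at most $2r$. Apply Lemma \ref{lem:noise} in each box, given the $y_i$, and sum with Jensen's inequality. This gives
\begin{align}\label{eq:truthloss}
\EE\,\Lcal(\pi)\le2r+C(ns^k)^{-1/d}\le Cr.
\end{align}
Let $D$ be given by Lemma \ref{lem:glue} for $\Ghat$ and $t=h$. By concavity,
\begin{align*}
|D(x,y)-D(x,y')|\le C\min\{1,|y-y'|/h\}\le C\,\omega(|y-y'|)/\omega(h).
\end{align*}
Hence $\pm c\min\{1,\omega(h)\}D\in\Dcal_\omega$, and \eqref{eq:glue} yields
\begin{align*}
c\min\{1,\omega(h)\}\big(\Ecal_n(\Ghat)-Ch\big)\le\Lcal(\Ghat)+\Lcal(\pi)\le2\Lcal(\pi).
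\end{align*}
Since $r/\min\{1,\omega(h)\}=\max\{r,h\}$, the claim follows from \eqref{eq:truthloss} and \eqref{eq:design}.

(b) Take $n$ so large that $K\eps_n\le1$. If $r\ge K\eps_n$, use Lemma \ref{lem:large}. If $\eps_n\le r<K\eps_n$, then $s\asymp r\asymp\eps_n$, and $\min\{1,h\}\ge c\sqrt{\eps_n}$ by \eqref{eq:sh}. Lemma \ref{lem:small}, with $l_0$ a small multiple of $\min\{1,h\}$, gives the claim. If $\omega(\eps_n)<\eps_n$, use Lemma \ref{lem:small} with $l_0$ a small multiple of $\sqrt{\eps_n}$. This is allowed because $l_0\,\omega(l_0)\le l_0^2\,\omega(\eps_n)/\eps_n$.

For the infimum, note first that $\sqrt{\eps_n}\ge n^{-1/(d+2k)}$. If $t=\max\{r,h\}<1$, then \eqref{eq:sh} gives $t\ge(ns^k)^{-1/d}\ge(nt^{2k})^{-1/d}$, that is, $t\ge n^{-1/(d+2k)}$. The linear modulus with $L=n^{1/(d+2k)}$ has $r=h=n^{-1/(d+2k)}$.

(c) Here $s=(L^dn)^{-1/(d+k)}$, $r=Ls$ and $h=\sqrt s$, which gives \eqref{eq:Lrate}. It remains to produce marginals with bounded densities.

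Suppose first that $r$ exceeds a large constant. Take $\rho$ uniform and $\pi_y=\frac34\delta_0+\frac14\delta_e$. With probability at least $5/6$, no other condition lies within $2/L$ of a given $y_i$. Use $D(x,y_i)=\pm x^{(1)}$ at these isolated conditions, with the better sign, and $0$ at the others. This shows $\EE\,\Lcal(\pi)\ge\frac56\cdot\frac38=\frac5{16}$. The constant family $\delta_0$ has expected loss at most $\frac14$. Since $\Lcal(\pi)\le\Lcal(\Ghat)+\Ecal_n(\Ghat)$, we get $\EE\,\Ecal_n(\Ghat)\ge\frac1{16}$, and \eqref{eq:design} concludes this case.

Now let $r\le C$ and let $\theta\le1/2$ be a small constant. Take the distribution $\pi$ used in (b) for the sample size $n'=\lceil(1-\theta)n\rceil$. It has $A\asymp b\asymp r$. Its sites are $cs$-separated, lie at distance at least $cs$ from the boundary, and have masses at most $Cs^k$. Spread each site uniformly over a ball of radius $\theta s$, and mix the result with the uniform law on $Y$ in the proportion $1-\theta:\theta$. The new marginal has a density between $\theta$ and $C\theta^{-k}$. Keep the conditional laws. Let $\Lcal'$ be the loss for $n$ draws from the new distribution and $\Ghat'$ its minimizer.

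Couple the draws from the first component with $n'$ draws from $\pi$, whose loss we denote by $\Lcal$. Apart from at most $C\sqrt n$ unpaired draws on average, the conditions differ by at most $\theta s$ and the data by at most $\theta s$ in mean. Uniformly in $D\in\Dcal_\omega$ and $\Gcal\in\Ks_\Lambda$, this component therefore contributes $\frac{n'}n\Lcal(\Gcal;D)$ to $\Lcal'(\Gcal;D)$, up to an error of mean $C\theta r+Cn^{-1/2}$.

If $|D|\le A$, the uniform component contributes an error of mean at most $2A\theta$. For the competitor $\Gcal^\circ$ and arbitrary $D\in\Dcal_\omega$, split its terms as
\begin{align*}
\delta_{x_i}-\Gcal^\circ_{y_i}=(\delta_{x_i}-\pi_{y_i})+\big(q(y_i)-\tfrac l2\big)\Delta+\big(\mu^\#+\tfrac l2\Delta-\Gcal^\circ_{y_i}\big),
\end{align*}
with $l/2$ replaced by $0$ if $q\equiv0$. The first part contributes at most $C\theta^{1-1/d}r$ in mean, as in \eqref{eq:truthloss}. The third has norm at most $Cb$ and contributes at most $C\theta r$. For the second, $q-l/2$ has mean zero on every complete cube of the grid $l\ZZ^k$. Freezing the second argument of $D$ on these cubes, and discarding the incomplete ones, costs $C\theta Ll^2\le C\theta r$. The remaining fluctuation has mean at most $Cl(nl^k)^{-1/2}\le C\eps_n^{d/2}$, because $l\ge c\eps_n$.

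Both $n^{-1/2}$ and $\eps_n^{d/2}$ are $o(r)$. For large $n$, the inequality $\Lcal'(\Ghat')\le\Lcal'(\Gcal^\circ)$ thus implies
\begin{align*}
\sup_{D\in\Dcal_\omega,\ |D|\le A}\Lcal(\Ghat';D)\le\Lcal(\Gcal^\circ)+Z,\qquad Z\ge0,\quad\EE Z\le C\theta^{1/2}b.
\end{align*}
By Lemma \ref{lem:tools}(b) we may use this in place of minimality when applying \eqref{eq:S1} or \eqref{eq:S2}. We obtain $\EE S(\Ghat')\le b/32+C\theta^{1/2}b\le b/16$ for small $\theta$, so Lemma \ref{lem:tools}(e) still applies. Finally, the error under the new marginal is at least $(1-\theta)\Ecal(\Ghat')-C\theta s$, and $s\le r$. For small $\theta$ this has the claimed order.
\end{proof}

A modulus restricts only the size of $D(\cdot,y)-D(\cdot,y')$. If the coarse shape of $D(\cdot,y)$ may change over a distance $t$ in $y$, then its details of size $t$ may change over a distance of order $t^2$. This is why $k$ is counted twice. The constraint \eqref{eq:mixed} restricts the Lipschitz constant of that difference instead, so that all scales in $x$ vary over the same distance in $y$. For $k<d$ it asks only for bounds on $\nabla_xD$ and $\nabla_y\nabla_xD$. It leads to the following finite-sample form of the exchange theorem in \cite{martin}.

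\begin{theorem}\label{thm:mixed}
Let $\Dcal$ consist of all $D$ that are $p$ times continuously differentiable in $y$ and satisfy \eqref{eq:mixed} with $t=\eps_n$, where $p=\lfloor k/d\rfloor+1$. Under Assumptions \ref{ass:1}--\ref{ass:3},
\begin{align*}
\EE\sup_{\Gcal\in\Ks_\Lambda}\Big|\sup_{D\in\Dcal}\Lcal(\Gcal;D)-\EE_{y\sim\rho}\left[\Wcal(\Gcal_y,\pi_y)\right]\Big|\le C\,n^{-1/(d+k)}.
\end{align*}
In particular, $\EE\,\Ecal(\Ghat)\le\inf_{\Gcal\in\Gs}\Ecal(\Gcal)+2C\,n^{-1/(d+k)}$, whether or not $\Gs$ contains the true conditional laws.
\end{theorem}
\begin{proof}
Every $D(\cdot,y)$ is Lipschitz-1, so $\Lcal(\Gcal)\le\Lcal(\pi)+\Ecal_n(\Gcal)$. Conversely, \eqref{eq:glue} and $\Dcal=-\Dcal$ give $\Lcal(\Gcal)\ge\Ecal_n(\Gcal)-C\eps_n-\Lcal(\pi)$. By \eqref{eq:design} it remains to show $\EE\,\Lcal(\pi)\le C\eps_n$.

Take nested dyadic partitions of $Y$ into boxes of side $t_j\asymp2^{-j}\eps_n$, $j\ge0$. On each box of level $j$, let $D_j$ be the Taylor polynomial of $D$ in $y$ of degree $p-1$ at the centre, and put $D_{-1}=0$. Taylor's theorem for $D(x,\cdot)-D(x',\cdot)$ shows that $(D-D_j)(\cdot,y)$ is Lipschitz-$C2^{-jp}$. Hence $\Lcal(\pi;D)=\sum_{j\ge0}\Lcal(\pi;D_j-D_{j-1})$. On the box of level $j$ with centre $u$,
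\begin{align*}
(D_j-D_{j-1})(x,y)=\sum_{|\beta|<p}\Big(\frac{y-u}{t_j}\Big)^{\beta}f_{u,\beta}(x).
\end{align*}
Each $f_{u,\beta}$ is Lipschitz-$C2^{-jp}$, because all norms on polynomials of degree less than $p$ are equivalent. Apply Lemma \ref{lem:noise} in each box, given the $y_i$, with the weights $g_i=((y_i-u)/t_j)^\beta$. Summing over boxes with Jensen's inequality, and using $p>k/d$, we get
\begin{align*}
\EE\,\Lcal(\pi)\le C\sum_{j\ge0}2^{-jp}(nt_j^k)^{-1/d}\le C\eps_n\sum_{j\ge0}2^{-j(p-k/d)}\le C\eps_n.
\end{align*}
This proves the first claim. The second follows because $\Ghat$ minimizes $\Lcal$ over $\Gs$.
\end{proof}

\end{document}
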